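# The Memory Cost of Planning Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control compresses its past rollouts into one open-loop plan. Agarwal, Hazan, Majumdar and Singh showed that this suffices for average planning regret $\tilde O(N^{-1/2}+T^{-1/2})$ over $N$ rollouts of length $T$, when the benchmark may retune a disturbance-action policy in each rollout. We show that no such compression is possible once the benchmark may also choose between two state-feedback gains. If the gains form a set of diameter $\lambda$ and the learner carries $S\gtrsim T\log T$ bits between rollouts, the minimax regret is
$$\tilde\Theta\Big(\frac1{\sqrt N}+\frac1{\sqrt T}+\lambda\sqrt{\frac TS}\Big).$$
The lower bound is unconditional, covers randomized learners, and holds on every controllable, strongly stable system without redundant inputs. A memory floor persists for a fixed quadratic cost. Against an oblivious adversary, randomization restores vanishing regret with the memory of one plan.

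## 1 Introduction

Picture a manipulator that repeats one motion, each time with a different payload. An iterative learning controller keeps a table of feedforward inputs, one per time step, and corrects the table after each attempt. However many attempts have been made, the table is all it needs to remember.

Agarwal, Hazan, Majumdar and Singh [1] gave this design a worst-case guarantee. They consider $N$ rollouts of a system
$$x_{t+1}=A_tx_t+B_ta_t+w_t,\qquad t=1,\dots,T,$$
with adversarial disturbances and convex costs. The benchmark uses one plan $u$ for all rollouts, and adds to it the best feedback policy $\theta$ for each rollout. With $J_i$ denoting the average cost in rollout $i$, the average **planning regret** is
$$\boxed{\ \mathrm{Reg}=\frac1N\Big(\sum_{i=1}^NJ_i(\text{learner})-\min_{u}\sum_{i=1}^N\min_{\theta\in\Theta}J_i(u,\theta)\Big)\ }$$
Their algorithm, iGPC, passes only its plan from one rollout to the next. It attains $\tilde O(N^{-1/2}+T^{-1/2})$ when $\Theta$ consists of disturbance-action policies. They ask for lower bounds.

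We study how far this guarantee extends. The natural next benchmark is linear state feedback, $a_t=u_t+Kx_t$. In a single rollout of a time-invariant system, disturbance-action policies approximate every stable gain [2], so the extension may look free. But $Kx_t$ responds to the plan as well as to the disturbances. When $K$ changes between rollouts, the same plan produces different motions.

Our main result is that this changes what the learner must remember. Let $\lambda$ be the diameter of the set of gains. Up to logarithms, the rate of [1] is achievable if and only if the learner carries
$$S\ \gtrsim\ T\big(1+\lambda^2\min\{N,T\}\big)$$
bits between rollouts. With one gain, this is the size of a plan. With two fixed distinct gains and $N\le T$, it is the size of a recording of every rollout. A learner with $O(T\log T)$ bits has regret $\Omega(\lambda/\sqrt{\log T})$, no matter how many rollouts it performs.

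**Paper structure.** Section 2 gives the model, and Section 3 states the results and the matching algorithm. Section 4 proves the memory lower bound through a sign prediction game and outlines the upper bounds. Section 5 gives examples with a fixed cost. The remaining proofs are in the Appendix.

### 1.1 Related Work

Three features distinguish our setting.

1. The benchmark couples a shared plan with a gain chosen per rollout.
2. The learner may use any control law and unlimited computation.
3. Only the memory carried between rollouts is restricted.

**Online control.** For a single rollout, Simchowitz, Singh and Hazan [3] prove $\sqrt T$ lower bounds. Minasyan et al. [4] separate state feedback from disturbance-action policies using time-varying dynamics. Our separation uses a time-invariant system with no disturbances. Xu [5] runs exponential weights on the counterfactual trajectories of a cover of gains, and Foster and Simchowitz [6] reduce control to delayed online learning. Our matching algorithm combines these two ideas. None of these works gives a memory lower bound.

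**Memory in online learning.** Memory–regret tradeoffs for experts were developed in [7, 8, 9], and memory bounds for continual learning in [10]. The closest in spirit are the counting argument of Peng and Zhang [8] and the separation of adaptive from oblivious adversaries by Peng and Rubinstein [9]. Their bounds depend on the number of experts and use unstructured loss vectors. Here the losses come from a control system of fixed dimension, and the learner can also adapt within each rollout.

**Low-rank prediction.** A plan multiplied by a gain is a rank-one matrix. Hazan, Kale and Shalev-Shwartz [11] study online prediction of such matrices without a memory limit. Price and Xun [12] prove space lower bounds for streaming PCA. Recent work [13] obtains nearly optimal online PCA regret in linear memory against oblivious gains. That result does not apply to general convex costs, whose gradients depend on the learner's own actions. The convex hull step in our proof is an elementary case of Grothendieck-type rounding [14].

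## 2 Problem Setting

### 2.1 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\operatorname{sgn}(0)=1$. Constants may depend on the dimensions $d_x,d_u$ and on the parameters $G,U,W,L,\gamma,\kappa,\delta$ below. They never depend on $N$, $T$, $S$ or the set of gains. The notation $\tilde O$ also hides powers of $\log T$.

### 2.2 Basic Definitions

Each rollout starts at $x_1=0$. Disturbances satisfy $\|w_t\|\le W$, with $w_t=0$ for $t\le0$. The cost of a rollout is $J=\frac1T\sum_{t=1}^Tc_t(x_t,a_t)$. We fix a nonempty compact set $\mathcal K$ of gains, and take $G,U,W\ge1$.

**Assumption 2.1.** Each cost is convex and differentiable, with $\|\nabla c_t(z)\|\le G\max\{1,\|z\|\}$.

**Assumption 2.2.** For all $t$ and all $K\in\mathcal K$, we have $\|B_t\|,\|K\|\le\kappa$ and $\|A_t\|,\|A_t+B_tK\|\le1-\delta$.

Assumption 2.1 admits linear costs. The corresponding assumption in [1], read literally, also requires smoothness and a zero gradient at the origin. The examples in Section 5 satisfy that stricter version.

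### 2.3 Policy Classes

A **plan** is a sequence $u=u_{1:T}$ in the ball $\mathcal U\subset\mathbb R^{d_u}$ of radius $U$. A **feedback policy** is a pair $\theta=(K,M_{1:L})$ with $K\in\mathcal K$ and $\|M_j\|\le\gamma$, where $L\ge1$ and $\gamma>0$. We write $\Theta$ for the set of these policies. Together, $u$ and $\theta$ play
$$a_t(u,\theta)=u_t+Kx_t+\sum_{j=1}^LM_jw_{t-j}$$
along their own trajectory. As in [1], $J_i(u,\theta)$ is evaluated on the realized costs and disturbances of rollout $i$. We set
$$\lambda=\max_{K,K'\in\mathcal K}\|K-K'\|.$$
The benchmark of [1] is the case $\lambda=0$.

### 2.4 Planning Regret With Bounded Memory

**Definition 2.3 (Online planning with $S$ bits).** The learner knows $N$ and $T$, and has a private random string of unlimited length. Rollout $i$ proceeds as follows.

- The learner holds a word $\omega_i\in\{0,1\}^S$, with $\omega_1=0$, and receives the matrices $A^i_{1:T},B^i_{1:T}$.
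- At step $t$, the adversary picks $c_t$ and $w_t$ without seeing $a_t$. The learner picks $a_t$, then observes $c_t$ and $x_{t+1}$.
- At the end, the learner writes $\omega_{i+1}$.

The learner's choices may depend on $i$, $\omega_i$, its random string, and everything seen so far in rollout $i$. We assume its actions are integrable.

An **adaptive** adversary may use the states observed so far. It sees neither $\omega_i$ nor the random string. An **oblivious** adversary fixes all data in advance.

In [1], policies are deterministic and the adversary moves after seeing the policy. Such an adversary can simulate an adaptive one, so our lower bounds apply to that game.

## 3 Main Algorithm and Results

**Theorem 3.1 (Lower bound).** Let every step use one controllable pair $(A,B)$, where $B$ has full column rank. There is $c>0$, depending on $(A,B)$ and the fixed parameters, with the following property. For every $\mathcal K$ satisfying Assumption 2.2 and all $N\ge1$, $T\ge2(d_x+1)$ and $S\ge0$, there is an adaptive adversary with linear costs against which every $S$-bit learner has
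$$\mathbb E[\mathrm{Reg}]\ \ge\ c\left(\frac1{\sqrt N}+\frac1{\sqrt T}+\frac{\lambda}{\sqrt{1+S/T}}\right).$$

The first two terms follow from a routine coin-tossing argument, and show that the rate of [1] is optimal. The third term is our main contribution. Its proof allows $\omega_i$ to be any function of the past. It therefore bounds the size of the deployed controller, even if an offline trainer retains all the data.

The bound is matched by adding an archive of recent rollouts to the scheme of [1]. Fix $K_0\in\mathcal K$. For $\theta=(K,M)$, put $\theta_0=(K_0,M)$ and decompose
$$a_t(u,\theta)=(\Phi u)_t+a_t(0,\theta_0)+d_t(u,\theta).\tag{3.1}$$
Here $\Phi$ is the linear map from plans to actions under $K_0$, and $d_t(u,\theta)=a_t(u,\theta)-a_t(u,\theta_0)$ is a residual of size $O(\lambda)$. The algorithm learns the three terms separately. The subroutine Hedge and the gradients $g_t$ are defined in Appendix B.

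> **Algorithm 1 (Windowed iGPC).** Parameter: window length $\ell$.
>
> Start from the zero plan $u^1$. For $i=1,\dots,N$:
> 1. If $\ell$ divides $i-1$, erase the archive.
> 2. At step $t$, play $a_t=(\Phi^iu^i)_t+o_t+\hat d_t$. The offset $o_t$ is the output of Hedge on the signals $a_t(0,\theta_0)$, restarted in each rollout. The correction $\hat d_t$ is the output of Hedge on the residuals, run over the current window.
> 3. Take a projected gradient step on the plan with gradient $(\Phi^i)^\top g^i$, and round the result.
> 4. Add the rounded matrices, disturbances and gradients of rollout $i$ to the archive.

**Theorem 3.2 (Matching upper bound).** There is a constant $C$ such that, for $T\ge2$ and $S\ge CT\log T$, the following hold on all sequences satisfying Assumptions 2.1 and 2.2. The dynamics may vary across steps and rollouts.

(a) Algorithm 1, which is deterministic, can be run with $S$ bits so that
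$$\mathrm{Reg}=\tilde O\big(N^{-1/2}+T^{-1/2}+\lambda\sqrt{T/S}\big).$$

(b) If the costs are $\alpha$-strongly convex for a fixed $\alpha>0$, some deterministic $S$-bit learner has $\mathrm{Reg}=\tilde O(1/N+1/T+T/S)$.

So no summary of the past does substantially better than one plan together with about $S/T$ recorded rollouts.

For a deterministic learner, Theorem 3.1 yields a fixed bad sequence. For randomized learners, the adversary's ability to react is essential.

**Theorem 3.3 (Oblivious adversaries).** There is a constant $C$ such that, for $\epsilon\in(0,\frac12]$ and $N,T\ge\epsilon^{-C}$, a randomized learner with $O(T\log(1/\epsilon))$ bits has $\mathbb E[\mathrm{Reg}]=O(\epsilon)$ against every oblivious adversary satisfying Assumptions 2.1 and 2.2.

With two fixed gains, a deterministic learner needs $\Omega(T/\epsilon^2)$ bits for the same guarantee when $\epsilon$ is small. We make no claim of computational efficiency for either upper bound.

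## 4 Algorithm and Analysis

The lower bound has two steps. An adversary who sees the state can force the learner to track any point in the convex hull of the benchmark's trajectories. With two gains, that hull contains trajectories that cannot be tracked with little memory. We first isolate this in a game without dynamics.

### 4.1 A Sign Prediction Game

**Setting.** Fix a length $m\ge1$. Let $k$ be the least positive odd integer with $km\ge6S$, so $k\le2+6S/m$. Draw a dictionary $v_1,\dots,v_k$ uniformly from $\{\pm1\}^m$. Draw independent uniform indices $I_1,\dots,I_N\in[k]$, and let $V$ be the $N\times m$ matrix with rows $V_i=v_{I_i}$. Put
$$\mu=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ \ge\ \frac1{\sqrt{2k}}.$$

**Lemma 4.1.**

(a) For every realization of $V$, there is a distribution on $(\sigma,\xi)\in\{\pm1\}^N\times\{\pm1\}^m$ with $\mathbb E[\xi_s]=0$ and $\mathbb E[\sigma_i\xi_s]=\mu V_{is}$ for all $i,s$.

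(b) Let $\omega_i\in\{0,1\}^S$ be any function of $v_{1:k}$ and $I_{1:i-1}$. Let $\hat V_{is}=f_s(\omega_i,V_{i,1:s-1})$ for fixed real functions $f_s$. Then
$$\mathbb E\sum_{s=1}^m|\hat V_{is}-V_{is}|\ \ge\ m/2.$$

*Proof.* (a) Draw independent uniform signs $\chi_1,\dots,\chi_k$, and set
$$\sigma_i=\chi_{I_i},\qquad \xi_s=\operatorname{sgn}\Big(\sum_{l=1}^k\chi_lv_{ls}\Big).$$
Since $k$ is odd, $\xi_s$ has mean zero. Condition on all signs except $\chi_l$. If the other $k-1$ summands cancel, which has probability $\mu$, then $\chi_l\xi_s=v_{ls}$. Otherwise $\xi_s$ does not depend on $\chi_l$, and the product has conditional mean zero.

(b) Let $\psi_s$ be $f_s$ clipped to $[-1,1]$. For $v=\pm1$ we have $|f_s-v|\ge1-v\psi_s$. For each fixed word $\omega$, define
$$X_\omega=\sum_{l=1}^k\sum_{s=1}^m v_{ls}\,\psi_s(\omega,v_{l,1:s-1}).$$
This is a sum of $km$ martingale differences bounded by $1$, so $\mathbb E e^{\eta X_\omega}\le e^{\eta^2km/2}$ for all $\eta$. Summing over the $2^S$ words and optimizing $\eta$ gives
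$$\mathbb E\max_\omega X_\omega\le\sqrt{2kmS\ln2}.$$
The index $I_i$ is independent of $(v_{1:k},\omega_i)$. Hence
$$\mathbb E\sum_sV_{is}\,\psi_s(\omega_i,V_{i,1:s-1})=\frac{\mathbb E X_{\omega_i}}k\le m\sqrt{\frac{2S\ln 2}{km}}\le\frac m2.\qquad\blacksquare$$

### 4.2 Proof of Theorem 3.1

It suffices to give one adversary for each of the three terms and use the one whose term is largest. The first two are in Appendix A. Here we prove the third, assuming $\lambda>0$. All disturbances will be zero.

**Two gains respond differently to a plan.** Choose $K_+,K_-\in\mathcal K$ at distance $\lambda$. Put
$$F_\pm=A+BK_\pm,\qquad \Delta_j=\tfrac12\big(F_+^{j-1}-F_-^{j-1}\big)B.$$
For $j\ge0$, direct expansion gives
$$B(K_+-K_-)F_+^jB=2\Delta_{j+2}-2F_-\Delta_{j+1}.$$
Feedback preserves controllability, so $[B,F_+B,\dots,F_+^{d_x-1}B]$ has full row rank. By compactness, its least singular value is bounded below uniformly over $\|K_+\|\le\kappa$. Also $\|B(K_+-K_-)\|\ge\sigma_{\min}(B)\lambda$.

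Applying the identity for $j=0,\dots,d_x-1$, we find a lag $r\le d_x+1$ with $\|\Delta_r\|\ge c_0\lambda$, where $c_0>0$ does not depend on $\mathcal K$. Choose unit vectors $p,q$ with $p^\top\Delta_rq=\|\Delta_r\|$.

**The benchmark trajectories.** Let $m=\lfloor(T-1)/r\rfloor\ge T/(2r)$ and $t_s=1+sr$. Given $\xi\in\{\pm1\}^m$, use the plan with $u_{t_{s-1}}=U\xi_sq$ for $s\in[m]$, and zero elsewhere. Under the gain $K_\sigma$, where $\sigma=\pm1$,
$$p^\top x_{t_s}=U\sum_{s'\le s}\big(\bar h_{s-s'}+\sigma h_{s-s'}\big)\xi_{s'}.\tag{4.1}$$
The coefficients are
$$h_j=p^\top\Delta_{(j+1)r}\,q,\qquad \bar h_j=\tfrac12p^\top\big(F_+^{(j+1)r-1}+F_-^{(j+1)r-1}\big)Bq.$$
In particular, $h_0\ge c_0\lambda$.

Draw $V$ as in Section 4.1. Let $(\sigma,\xi)$ have the distribution from Lemma 4.1(a), and use the gain $K_{\sigma_i}$ in rollout $i$. Every such choice is a valid benchmark, and the mean of (4.1) over them is
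$$z^*_{is}=U\mu\sum_{s'\le s}h_{s-s'}V_{is'}.$$

**The adversary.** Let $z_{is}=p^\top x^i_{t_s}$ be the learner's output. At time $t_s$, for $s\in[m]$, the adversary sees this state and chooses
$$c^i_{t_s}(x,a)=y_{is}\,p^\top x,\qquad y_{is}=\operatorname{sgn}(z_{is}-z^*_{is}).$$
All other costs are zero.

Fix the realized costs. The best benchmark costs no more than the average over $(\sigma,\xi)$. Since the costs are linear,
$$NT\cdot\mathrm{Reg}\ \ge\ \sum_{i,s}y_{is}(z_{is}-z^*_{is})=\sum_{i,s}|z_{is}-z^*_{is}|.\tag{4.2}$$

**The learner cannot track the target.** Condition on the learner's random string. Then $\omega_i$ is a function of $v_{1:k}$ and $I_{1:i-1}$. The cost at time $t_s$ depends only on $z_{is}$ and $V_{i,1:s}$. By induction on $s$, the output $z_{is}$ is a function of $\omega_i$ and $V_{i,1:s-1}$.

Write $z^*_{is}=\tau V_{is}+\zeta_{is}$, where $\tau=U\mu h_0$ and $\zeta_{is}$ depends only on $V_{i,1:s-1}$. Lemma 4.1(b), applied to $\hat V_{is}=(z_{is}-\zeta_{is})/\tau$, turns (4.2) into
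$$\mathbb E[\mathrm{Reg}]\ \ge\ \frac{\tau m}{2T}\ \ge\ \frac{Uc_0\lambda}{4r\sqrt{2k}}.$$
Finally, $k\le12r(1+S/T)$. $\blacksquare$

### 4.3 Proof Sketch for Theorems 3.2 and 3.3

For Theorem 3.2, linearizing the cost makes the regret additive over the three terms of (3.1). The first two cost $\tilde O(N^{-1/2}+T^{-1/2})$, as in [1]. A window of $\ell$ rollouts has $\ell T$ steps and $O(T)$ benchmark parameters, so the residual costs $\tilde O(\lambda/\sqrt\ell)$. The archive allows $\ell\approx S/(T\log T)$.

For Theorem 3.3, the problem becomes convex in the plan once each rollout is labeled with a feedback policy. Good labels can be inferred from the plan's values on a few random time segments. The learner stores its full history only on those segments, uses it to choose a labeling rule, and trains a single plan under that rule. The sampling idea comes from dense graph approximation [17].

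Complete proofs are in Appendices B and C.

## 5 Examples

The memory floor does not require changing costs. Consider the chain
$$A=\begin{pmatrix}0&0\\ \frac12&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad \mathcal K=\{(\tfrac\lambda2,0),\,(-\tfrac\lambda2,0)\},\qquad 0<\lambda\le1.$$
It satisfies Assumption 2.2 with $\kappa=1$ and $\delta=1/4$.

Define $\phi(y)=\frac3{16}+\frac32y^2-y^4$ for $|y|\le\frac12$, and $\phi(y)=|y|$ otherwise. This function is twice continuously differentiable, with $0\le\phi''\le3$, $\phi'(0)=0$ and $\phi(y)\ge|y|$.

**Proposition 5.1.** Let $T\ge6$. For each cost below, fixed and known in advance, there is an adaptive choice of disturbances with $\|w_t\|\le1$ such that every $S$-bit learner satisfies the stated bound for every $N$.

(a) For $c(x,a)=2\phi(x^{(2)})$, we have $\mathbb E[\mathrm{Reg}]=\Omega\big(\lambda/\sqrt{1+S/T}\big)$.

(b) For $c(x,a)=\|x\|^2+a^2$, we have $\mathbb E[\mathrm{Reg}]=\Omega\big(\lambda^2/(1+S/T)\big)$.

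For fixed $\lambda$ and $CT\log T\le S\le T\min\{N,T\}$, Theorem 3.2(b) shows that (b) is tight up to logarithms.

*Proof.* Write $z_t=x_t^{(1)}$, and use disturbances $w_t=(0,y_t)$ with $y_t=\pm1$. Then
$$z_{t+1}=a_t,\qquad x^{(2)}_{t+1}=z_t/2+y_t.$$
Take $m=T-3$ in Lemma 4.1, so that $k\le12(1+S/T)$. For $0<\rho\le\frac12$, use the plan $u_s=\rho\xi_s$ for $s\le m$ and zero afterwards, with gain $(\sigma_i\lambda/2,0)$ and $M=0$. This benchmark has
$$z_t=\rho\sum_{s\le\min\{m,t-1\}}(\sigma_i\lambda/2)^{t-1-s}\xi_s,\qquad |z_t|,|a_t|\le2\rho.$$
Let $z^*_{it}$ be the mean of this expression over $(\sigma,\xi)$. Only the odd powers contribute. Thus, for $s\in[m]$, the target $z^*_{i,s+2}$ equals $\frac12\rho\mu\lambda V_{is}$ plus a function of $V_{i,1:s-1}$.

The adversary sets $y_t=\operatorname{sgn}(z_t-z^*_{it})$. The learner's $z_{s+2}=a_{s+1}$ is chosen before any disturbance depending on $V_{is}$ is observed. As in Section 4.2, Lemma 4.1(b) gives
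$$\frac1T\,\mathbb E\sum_{t<T}|z_t-z^*_{it}|\ \ge\ \frac{\rho\mu\lambda}2\cdot\frac{m}{2T}\ \ge\ \frac{\rho\mu\lambda}8.$$

For (a), we have $2\phi(z_t/2+y_t)\ge2+y_tz_t$, with equality when $|z_t|\le1$. Equality therefore holds for the benchmark. Taking $\rho=\frac12$ and arguing as in (4.2) gives regret at least $\mu\lambda/16$.

For (b), the total cost of any trajectory is
$$T-1+\sum_{t<T}y_tz_t+Q,\qquad Q=\sum_{t\le T}(z_t^2+a_t^2)+\frac14\sum_{t<T}z_t^2.$$
The learner has $Q\ge0$, while the benchmark has $Q\le9\rho^2T$. The expected regret is thus at least $\rho\mu\lambda/8-9\rho^2$. At $\rho=\mu\lambda/144$, this equals $\mu^2\lambda^2/2304$. $\blacksquare$

## 6 Conclusion

Against an adaptive adversary, one plan attains the rate of [1] only when the benchmark's gains lie within $\tilde O(\min\{N,T\}^{-1/2})$ of each other. Beyond that, memory leaves an error floor of order $\lambda\sqrt{T/S}$ that further rollouts do not reduce.

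Two questions remain. Theorem 3.3 gives a polynomial rate with a poor exponent, and we do not know whether plan-sized memory permits the full rate of [1] against oblivious convex costs. We also have not determined how the memory bound depends on the dimensions.

## Appendix A. The First Two Terms of Theorem 3.1

Fix $K\in\mathcal K$, put $F=A+BK$, and choose unit vectors with $p^\top Bq=\|B\|$. Use the costs $c^i_t(x,a)=y_{it}\,p_t^\top x$, where the $y_{it}$ are independent uniform signs and the $p_t$ are fixed unit vectors. Every learner has expected cost zero. We bound the benchmark using Khintchine's inequality, $\mathbb E|\sum_jy_jb_j|\ge(\frac12\sum_jb_j^2)^{1/2}$.

**The term $N^{-1/2}$.** Take $w=0$ and $p_t=p$. The plan $u_s=\xi_sUq$ with gain $K$ has total cost
$$U\sum_{s<T}\xi_s\sum_i\sum_{t>s}y_{it}\,p^\top F^{t-s-1}Bq.$$
For each $s$, the $N$ terms with $t=s+1$ have coefficient $\|B\|$. The best signs $\xi_s$ therefore give expected total cost at most $-U(T-1)\|B\|\sqrt{N/2}$.

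**The term $T^{-1/2}$.** Take $w_t=We$ for a unit vector $e$. Use the zero plan, the gain $K$, and $M_1=\pm\gamma qe^\top$, with the other $M_j$ zero. The state is $\bar x_t\pm\gamma W\zeta_t$, where $\bar x_t$ is deterministic and $\zeta_t=\sum_{j=0}^{t-3}F^jBq$.

For $t\ge3$, the identity $(I-F)\zeta_t=(I-F^{t-2})Bq$ gives $\|\zeta_t\|\ge\delta\|B\|/2$. Set $p_t=\zeta_t/\|\zeta_t\|$ for these $t$, and $p_1=p_2=p$. In each rollout, the better sign gives expected total cost at most $-\gamma W\delta\|B\|\sqrt{(T-2)/8}$.

Dividing the totals over all rollouts by $NT$ proves both terms. $\blacksquare$

## Appendix B. Proof of Theorem 3.2

### B.1 Requisite Lemmas

These lemmas are standard, and we include their short proofs. Subtracting constants, we assume $c_t(0)=0$.

**Lemma B.1 (Stability).** Benchmark states and actions are $O(1)$. Changing each of $u_t,K,M_j,A_t,B_t,w_t$ by at most $\nu=O(1)$ changes them by $O(\nu)$, provided the closed-loop matrices of both runs have norm at most $1-\delta/2$. Also $\|\Phi\|=O(1)$.

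*Proof.* The state follows a contractive recursion with bounded input. The difference of two runs follows a contractive recursion with input $O(\nu)$. The blocks of $\Phi$ decay geometrically away from the diagonal. $\blacksquare$

Let $H=1+\lceil\delta^{-1}\ln T\rceil$. Along the learner's trajectory, define
$$g_t=\nabla_ac_t(x_t,a_t)+\sum_{s=t+1}^{\min\{T,\,t+H-1\}}(A_{s-1}\cdots A_{t+1}B_t)^\top\nabla_xc_s(x_s,a_s).$$
This vector is known before step $t+H$, and in any case by the end of the rollout.

**Lemma B.2 (Linearization).** Suppose the learner's actions $a_t$ and the alternative actions $a'_t$ are $O(1)$. Let the costs be $\alpha$-strongly convex, with $\alpha\ge0$. Then $\|g_t\|=O(1)$ and
$$T\big(J(a)-J(a')\big)\le\sum_t\langle g_t,a_t-a'_t\rangle-\frac\alpha2\sum_t\|a_t-a'_t\|^2+O(1).$$

*Proof.* States are bounded affine functions of the actions, so $TJ$ is $\alpha$-strongly convex in the action sequence. Its gradient in $a_t$ is the sum defining $g_t$, extended to $s=T$. The terms decay geometrically, and the omitted tail is $O((1-\delta)^{H-1})=O(1/T)$. $\blacksquare$

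We now define **Hedge**, using the weights of [15] and the interleaving of [16]. It runs over one or more rollouts, with a finite set $E$ of experts. Before each step, expert $e$ supplies a signal $z_t(e)$ of norm at most $D$, and Hedge outputs their weighted mean $z_t$.

Let $R_t(e)=\langle g_t,z_t-z_t(e)\rangle$, where $\|g_t\|\le\Gamma$. The weight of $e$ at step $t$ is $\exp\sum(\eta R(e)-\eta^2R(e)^2)$. The sum is over the earlier steps of the run whose time index is congruent to $t$ modulo $H$. All the gradients it needs are therefore available.

**Lemma B.3.** If $\eta\le1/(4D\Gamma)$, then for every $e$, summing over the run,
$$\sum R_t(e)\le\frac{H\ln|E|}\eta+\eta\sum R_t(e)^2.$$

*Proof.* We have $|\eta R_t(e)|\le\frac12$, and $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. The weighted mean of $R_t(e)$ is zero. Within each residue class, the total weight thus never exceeds $|E|$. Take logarithms and sum over the $H$ classes. $\blacksquare$

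**Lemma B.4 (Rounded gradient descent).** Run projected gradient descent on $\mathcal U^T$ for $N'\ge n$ steps, with step size $n^{-1/2}$ and gradients $\nabla_i$ of norm $O(\sqrt T)$. After each step, round each $u_t$ to a $1/n$-net of $\mathcal U$. The iterate takes $O(T\log(2n))$ bits, and for every plan $u$,
$$\sum_i\langle\nabla_i,u^i-u\rangle=O(N'T/\sqrt n).$$

*Proof.* Projection does not increase the distance to $u$, and rounding increases its square by $O(T/n)$. Hence
$$\|u^{i+1}-u\|^2\le\|u^i-u\|^2-2n^{-1/2}\langle\nabla_i,u^i-u\rangle+O(T/n).$$
Sum over $i$, and use $\|u^1-u\|^2=O(T)$. $\blacksquare$

### B.2 The Archive

Let $\nu$ be a sufficiently small constant multiple of $1/T$. Round $A_t,B_t,w_t,g_t$ to accuracy $\nu$. A rounded rollout takes $O(T\log T)$ bits. For a large enough constant $C$, set
$$\ell=\min\{N,\ T,\ \lfloor S/(CT\log T)\rfloor\}.$$
A plan and $\ell$ rounded rollouts then fit in $S$ bits.

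An expert for a window is a tuple $(u,\theta_1,\dots,\theta_\ell)$, with entries in $\nu$-nets of $\mathcal U$ and $\Theta$. Since $\ell\le T$, we have $\ln|E|=O(T\log T)$. In the $j$-th rollout of the window, its signal is the residual $d_t(u,\theta_j)$ computed from the rounded data. By Lemma B.1, this signal has norm $O(\lambda)$.

The window's Hedge uses rounded signals and rounded gradients throughout. Its past outputs and weights can therefore be recomputed exactly from the archive. By Lemma B.1, the rounding and the nets change each inner product below by $O(1/T)$.

### B.3 Proof of Part (a)

All three components of the learner's action are bounded, so Lemma B.2 applies. Let $u^*$ and $\theta_i^*$ be the optimal benchmark, and write $\theta^*_{i,0}$ for $\theta_i^*$ with its gain replaced by $K_0$. By (3.1), $NT\cdot\mathrm{Reg}$ is at most $O(N)$ plus
$$\sum_i\big\langle(\Phi^i)^\top g^i,\,u^i-u^*\big\rangle+\sum_{i,t}\big\langle g^i_t,\,o^i_t-a^i_t(0,\theta^*_{i,0})\big\rangle+\sum_{i,t}\big\langle g^i_t,\,\hat d^i_t-d^i_t(u^*,\theta_i^*)\big\rangle.$$

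The first sum is $O(NT/\sqrt n)$, by Lemma B.4 with $n=\min\{N,T\}$.

For the second, use a $1/T$-net of the matrices $M$ and $\eta=\Theta(T^{-1/2})$. Lemma B.3 gives $O(\sqrt T\log^2T)$ per rollout.

The third is zero if $\lambda=0$. Otherwise take $\eta=\Theta(1/(\lambda\sqrt\ell))$. Lemma B.3 gives $O(\lambda T\sqrt\ell\log^2T+\ell)$ per window, and there are at most $2N/\ell$ windows.

Altogether,
$$\mathrm{Reg}=O\Big(\frac1{\sqrt N}+\frac{\log^2T}{\sqrt T}+\frac{\lambda\log^2T}{\sqrt\ell}\Big).$$
Substituting $\ell$ and using $\lambda\le2\kappa$ proves (a). $\blacksquare$

### B.4 Proof of Part (b)

Use only the window's Hedge, with the full actions $a_t(u,\theta_j)$ as signals, again computed from rounded data. Let $a'$ be the optimal benchmark's actions, and let $e$ be the nearest expert. Then
$$R_t(e)=\langle g_t,a_t-a'_t\rangle+O(1/T),\qquad R_t(e)^2\le\Gamma^2\|a_t-a'_t\|^2+O(1/T).$$
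Choose $\eta=\min\{1/(4D\Gamma),\,\alpha/(2\Gamma^2)\}$. The negative term of Lemma B.2 then absorbs the quadratic term of Lemma B.3. Each window contributes $O(T\log^2T)$ to $NT\cdot\mathrm{Reg}$, so $\mathrm{Reg}=O(\log^2T/\ell)$. $\blacksquare$

## Appendix C. Proof of Theorem 3.3

Given a plan $u^i$, the learner runs Hedge within the rollout on the signals $a_t(u^i,\theta)$, over a $1/T$-net of $\Theta$. Lemmas B.2 and B.3 give
$$J_i(\text{learner})\le\min_\theta J_i(u^i,\theta)+O(T^{-1/2}\log^2T)\le\min_\theta J_i(u^i,\theta)+O(\epsilon).\tag{C.1}$$
It remains to choose the plans.

**Segments.** Cut the horizon into $m=\lfloor T/b\rfloor$ segments of length $b=\lceil1/\epsilon\rceil$, ignoring the remainder. Write $u^{(j)}$ for the part of $u$ on segment $j$.

For $v\in\mathcal U^b$, consider playing $(v,\theta)$ on segment $j$ of rollout $i$, with the state reset to zero at the start of the segment. Let $f_{ij}(v,\theta)$ be its average cost, computed from rounded data as follows. The matrices and the relevant disturbances are rounded to a small constant multiple of $\epsilon$. Each cost is tabulated, to accuracy $\epsilon$, on an $\epsilon$-net of a ball containing the resulting trajectories.

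The function $f_{ij}$ is bounded and has a description of $\epsilon^{-O(1)}$ bits. The effect of the reset decays geometrically, so Lemma B.1 gives, uniformly in $u$ and $\theta$,
$$J_i(u,\theta)=\frac1m\sum_{j=1}^mf_{ij}(u^{(j)},\theta)+O(\epsilon).\tag{C.2}$$

**Labeling rules.** Let $\hat{\mathcal U}$ and $\hat\Theta$ be $\epsilon$-nets. Draw $k=\lceil\epsilon^{-2}\ln(1/\epsilon)\rceil$ independent uniform segments $j_1,\dots,j_k$. A rule is a tuple $e=(e_1,\dots,e_k)$ in $E=(\hat{\mathcal U}^b)^k$, so $\ln|E|=O(\epsilon^{-4})$. It labels rollout $i$ with
$$\theta_i(e)=\arg\min_{\theta\in\hat\Theta}\sum_{l=1}^kf_{i,j_l}(e_l,\theta),$$
breaking ties in a fixed order.

**The learner.** Group the rollouts into phases of length $n=\lceil\epsilon^{-2}\rceil$. Group the phases into blocks of $P=\lceil\epsilon^{-6}\rceil$, and restart in each block. For phase $p$, define
$$\Lambda_{pj}(e)=\min_{v\in\hat{\mathcal U}^b}\frac1n\sum_{i\in\text{phase }p}f_{ij}(v,\theta_i(e)),\qquad\Lambda_p(e)=\frac1m\sum_j\Lambda_{pj}(e).$$
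In phase $p$ the learner does three things.

1. It samples a rule $e^p$ from ordinary exponential weights on $E$.
2. It runs Lemma B.4 afresh on the convex functions $u\mapsto TJ_i(u,\theta_i(e^p))$. Each is known at the end of rollout $i$ and has gradients of norm $O(\sqrt T)$.
3. It draws a fresh uniform segment $j'_p$ at the start of the phase, and at the end gives exponential weights the loss $\Lambda_{p,j'_p}(\cdot)$.

**Memory.** The learner stores the plan, the current rule, and the descriptions of $f_{ij}$ for the rollouts of the current block with $j\in\{j_1,\dots,j_k,j'_p\}$. These determine all the weights. The total is $O(T\log(1/\epsilon))+\epsilon^{-O(1)}$ bits, which is $O(T\log(1/\epsilon))$ when $C$ is large.

**Regret.** By (C.1), Lemma B.4 and (C.2), the learner's average cost in phase $p$ is at most $\Lambda_p(e^p)+O(\epsilon)$.

Condition on $j_1,\dots,j_k$. Since the adversary is oblivious, each $\Lambda_p$ is now a fixed function, and $\Lambda_{p,j'_p}$ is a bounded unbiased estimate of it. The standard $O(\sqrt{P\ln|E|})$ regret bound for exponential weights gives, for every rule $e$,
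$$\mathbb E\,\frac1P\sum_p\Lambda_p(e^p)\le\frac1P\sum_p\Lambda_p(e)+O(\epsilon).\tag{C.3}$$

Let $u^*$ be the optimal plan rounded to $\hat{\mathcal U}$. It does not depend on the learner's randomness. Apply (C.3) to the rule $e^*=(u^{*(j_1)},\dots,u^{*(j_k)})$. Taking $v=u^{*(j)}$ in the definition of $\Lambda_{pj}$ yields
$$\Lambda_p(e^*)\le\frac1n\sum_{i\in\text{phase }p}\bar f_i(\theta_i(e^*)),\qquad \bar f_i(\theta)=\frac1m\sum_jf_{ij}(u^{*(j)},\theta).$$
The label $\theta_i(e^*)$ minimizes an average of $k$ independent bounded samples of $\bar f_i$. Hoeffding's inequality and a union bound over $\hat\Theta$ give
$$\mathbb E\,\bar f_i(\theta_i(e^*))\le\min_{\theta\in\hat\Theta}\bar f_i(\theta)+O\Big(\sqrt{\ln(2|\hat\Theta|)/k}\Big)\le\min_{\theta\in\Theta}J_i(u^*,\theta)+O(\epsilon).$$
Each complete block therefore has expected average regret $O(\epsilon)$. The last incomplete block adds $O(nP/N)$, which is $O(\epsilon)$ when $C\ge9$. $\blacksquare$
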